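# EXACTNESS AT FINITE BATCH AND CRITIC SIZE: HOW CLOSELY CAN THE WASSERSTEIN AUTOENCODER RECOVER THE WASSERSTEIN DISTANCE?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Wasserstein autoencoder (WAE) replaces a marginal constraint of optimal transport by a penalty, and some population penalties are known to be exact. An implemented objective, however, uses minibatches of size $m$, a critic stored in $k$ bits, and a loss whose standard deviation is bounded by some $\lambda$. We determine the bias that these restrictions force. Consider a cube of dimension $d\ge3$ and a prior with density bounded below. Let $m\ge2$, let $\lambda$ exceed a constant, and let $k=0$ or $k\gtrsim\log(\lambda m)$. The smallest worst-case error with which such an objective can represent the 1-Wasserstein distance to the prior is of order

$$\min\big\{(\lambda m^2)^{-1/(d-1)},\ (\lambda^2km)^{-1/(d-2)}\big\}.$$

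The lower bound permits arbitrary encoders and auxiliary variables. A WAE attains it, with a penalty that serves all decoders of a given Lipschitz constant. For the quadratic cost and smooth decoders, with $d\ge4$ and a prior density bounded above and below, the best critic-free penalty has worst-case gap of order $(\lambda m)^{-1}+(\lambda m^2)^{-2/(d-1)}$. All results concern optimal values of expected objectives.

## 1 INTRODUCTION

Let a decoder $g:\mathcal Z\to\mathcal X$ push a prior $P_Z$ to a model distribution, and write $c(x,z)=d_{\mathcal X}(x,g(z))^p$. The optimal transport (OT) cost between the data distribution $P_X$ and the model is

$$W_c=\inf_{Q_{Z|X}:\,Q_Z=P_Z}\mathbb E\,c(X,Z),\tag{O}$$

where $Q_{Z|X}$ is an encoder and $Q_Z$ is the law of its output. The WAE (Tolstikhin et al., 2018) solves instead

$$V_D=\inf_{Q_{Z|X}}\big\{\mathbb E\,c(X,Z)+D(Q_Z)\big\}.\tag{P}$$

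Here $D(P_Z)=0$, and we absorb the penalty coefficient into $D$.

Anonymous (2027) prove a dichotomy for (P). Under an active constraint, smooth $f$-divergences and the squared maximum mean discrepancy (MMD) leave a positive gap $W_c-V_D$. The distance $W_1$ and the square roots of standard $f$-divergences close the gap at a finite coefficient. That analysis leaves out finite critics and stochastic training. Yet the exact penalties are evaluated through suprema over infinite-dimensional critic classes, so it is unclear how much of their advantage an implementation can keep.

We study the best objective that can be formed from a finite batch and a finite critic. Our class contains WAE-MMD, WAE-GAN, and minibatch transport losses, and it also contains objectives that are not autoencoders. Table 1 summarizes the results. No objective in the class represents $W_1$ exactly. For $d\ge3$ we find the optimal error jointly in all three resources, and we show that marginal penalization attains it.

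At constant $\lambda$ and without a critic, the optimal error is $m^{-2/(d-1)}$. This is smaller than the square of the worst-case bias $m^{-1/d}$ of minibatch $W_1$. For the quadratic cost and smooth decoders, the hardest perturbations of the prior lie along a hidden hypersurface, and they produce a different exponent.

**Table 1:** Worst-case errors on $\mathcal Z=[0,1]^d$, for $m\ge2$, $\lambda$ above a constant, and a prior density bounded above and below. The rates $\rho_p$ are defined in (1).

| Target | Class | Range | Smallest error |
|---|---|---|---|
| $W_1$ | All objectives | $d\ge1$ | $\Omega(2^{-2k/d}/(\lambda m))$ |
| $W_p^p$ | All objectives | $d>2p$ | $\Omega(\rho_p)$ |
| $W_1$ | All objectives | $d\ge3$; $k=0$ or $k\gtrsim\log(\lambda m)$ | $\Theta(\rho_1)$ |
| Any $p$, Lipschitz decoders | Marginal penalties | Same as previous row | $\Theta(\rho_1)$ |
| $p=2$, smooth decoders | Marginal penalties | $d\ge4$; $k=0$ | $\Theta\big((\lambda m)^{-1}+(\lambda m^2)^{-2/(d-1)}\big)$ |

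## 2 BACKGROUND AND RELATED WORK

**Transport and notation.** Throughout, $\mathcal Z=[0,1]^d$, $U$ is the uniform law on $\mathcal Z$, and $\mathcal X$ is a bounded Polish space. We use Kantorovich duality (Villani, 2009), including the formula $W_1(Q,P)=\sup_\varphi\int\varphi\,d(Q-P)$ over 1-Lipschitz $\varphi$. The symbols $\lesssim,\gtrsim,\asymp$ and $C$ involve constants depending only on $d$, $p$, and the stated bounds on the prior density.

Suppose $c$ is $L$-Lipschitz in $z$. Composing an encoder with an optimal coupling of $Q_Z$ and $P_Z$ gives

$$W_c\le\mathbb E\,c(X,Z)+L\,W_1(Q_Z,P_Z).\tag{R}$$

This is the inequality behind the exactness theorem of Anonymous (2027).

**Bias of implemented losses.** Bellemare et al. (2017) show that sample Wasserstein gradients are biased. Bińkowski et al. (2018) rule out unbiased estimators of integral probability metrics. Fatras et al. (2020) study minibatch OT, and Arora et al. (2017) show that small critics are fooled by distributions of small support. These results do not optimize over the choice of objective.

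Estimating a Wasserstein distance from a single sample (Chizat et al., 2020; Niles-Weed & Rigollet, 2022) is a different problem, because an optimized encoder may depend on the population. Smooth data allow faster rates (Vacher et al., 2021); we impose no smoothness on $P_X$.

**Distribution testing.** Several of our tools come from testing:

- collision counts (Goldreich & Ron, 2000) and cellwise random perturbations (Paninski, 2008);
- the reduction of identity testing to uniformity testing (Goldreich, 2016);
- tests on dyadic grids for $W_1$ (Do Ba et al., 2011).

The encoder plays a role similar to the proof in Chiesa & Gur (2018). A penalty needs more than a test with constant error probability. Its mean must be minimized at the prior and must respond optimally to alternatives far below the detection threshold.

## 3 MARGINAL PENALTIES WITH A FINITE BATCH AND A FINITE CRITIC

In this section the decoder is fixed, $\lambda\ge1$, and $m\ge2$ and $k\ge0$ are integers. Proofs are in Appendix A.

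### 3.1 The Class of Objectives

**Definition 3.1.** A *batch loss with noise $\lambda$* on a space $\mathcal Y$ is a measurable $\ell:\mathcal Y^m\to\mathbb R$ with $\operatorname{Var}_{Q^m}\ell\le\lambda^2$ for every $Q\in\mathcal P(\mathcal Y)$. A *$(\lambda,m,k)$-objective* is a real-valued functional

$$V(Q)=\inf_{\theta\in\Theta}\ \max_{1\le j\le2^k}\ \mathbb E_{Q^m}\ell_{\theta,j},$$

where $\Theta$ is any set and each $\ell_{\theta,j}$ is such a loss. A *$(\lambda,m,k)$-penalty* is an objective $D$ on $\mathcal Z$ with $D(P_Z)=0$.

Internal randomness, such as encoder noise or draws from the prior, can be averaged out without increasing the variance. The class contains the following examples, after subtracting the value at $P_Z$.

- For a kernel bounded by 1, $\lambda\,\mathrm{MMD}^2$ is a $(4\lambda,2,0)$-penalty.
- A bounded minibatch transport loss with coefficient $\lambda$ is an $(O(\lambda),m,0)$-penalty.
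- A bounded $f$-GAN loss with coefficient $\lambda$ and a $k$-bit critic is an $(O(\lambda),m,k)$-penalty. The infimum over $\theta$ also covers the variational square root in equation (7) of Anonymous (2027), when its auxiliary variable is restricted to a bounded interval.

If $D$ is a $(\lambda,m,k)$-penalty, then $P_X\mapsto V_D$ is a $(\lambda+\sup c,m,k)$-objective, with the encoder included in $\theta$. The exact penalty $W_1(\cdot,P_Z)$ has bounded noise but corresponds to $k=\infty$.

### 3.2 Inexactness of Every Finite Objective

**Proposition 3.2.** *Let $d\ge1$ and let $P_Z$ have a density bounded below on $\mathcal Z$. Every $(\lambda,m,k)$-objective satisfies*

$$\sup_{P_X\in\mathcal P(\mathcal Z)}|V(P_X)-W_1(P_X,P_Z)|\gtrsim\frac{2^{-2k/d}}{\lambda m}.$$

In higher dimensions the error decays only polynomially in $k$. For $d>2p$, define

$$\rho_p=\min\big\{(\lambda m^2)^{-p/(d-p)},\ (\lambda^2km)^{-p/(d-2p)}\big\},\tag{1}$$

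where the second entry is infinite if $k=0$.

**Theorem 3.3 (Lower bound).** *Let $p\ge1$ and let $P_Z$ have a density bounded below on $\mathcal Z$.*

*(a) If $d>2p$, every $(\lambda,m,k)$-objective satisfies*

$$\sup_{P_X\in\mathcal P(\mathcal Z)}|V(P_X)-W_p^p(P_X,P_Z)|\gtrsim\rho_p.$$

*(b) If $d\ge3$, then for every $(\lambda,m,k)$-penalty there are a 1-Lipschitz decoder into $[0,1]$ and a data distribution such that $W_c-V_D\gtrsim\rho_1$.*

The proof perturbs the prior independently in cubes of side $r$, which moves it by order $r$ in $W_1$. A fixed loss sees the perturbation only when two batch points share a cube, and this contributes $O(\lambda m^2r^d)$. Selecting the best of $2^k$ losses contributes a further $O(\lambda\sqrt{kmr^d})$.

### 3.3 Marginal Penalties Attain the Bound

**Theorem 3.4 (Upper bound).** *Let $d\ge3$ and let $P_Z$ be any prior on $\mathcal Z$. There is $C_d$ with the following property. Suppose $\lambda\ge C_d$, and either $k=0$ or $k\ge C_d\log(\lambda m)$. Then there is a nonnegative $(\lambda,m,k)$-penalty $D$, with all losses bounded by $\lambda$, such that*

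$$D(Q)\ge W_1(Q,P_Z)-C_d\,\rho_1\qquad\text{for all }Q.$$

*Consequently, for every $P_X$ and every cost that is $L$-Lipschitz in $z$,*

$$0\le W_c-V_{LD}\le C_dL\rho_1.$$

The penalty $D$ depends on neither the data nor the decoder. Taking $g=\mathrm{id}$ and $p=1$ shows that the WAE attains the bound of Theorem 3.3(a). The critic term determines the rate only when $k>m^{(d-3)/(d-1)}\lambda^{-d/(d-1)}$.

The critic-free penalty sums clipped collision counts over dyadic grids. The next lemma shows that clipping preserves the response of the count to arbitrarily small perturbations.

**Lemma 3.5 (Clipped collisions).** *Let $Y_1,\dots,Y_m$ be independent with law $q$ on $\{1,\dots,n\}$, where $n\ge2$, and let $u$ be the uniform law. Put*

$$\sigma=\sqrt{1+m^2/n},\qquad S=\sum_{i<j}\big(\mathbf 1\{Y_i=Y_j\}-1/n\big).$$

*There is a universal $A$ such that the clipping $T$ of $S/\sigma$ to $[-A,A]$ satisfies*

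$$\mathbb E_qT-\mathbb E_uT\ge\tfrac18\min\big\{1,\ m^2\|q-u\|_2^2/\sigma\big\}.$$

### 3.4 The Quadratic Cost with Smooth Decoders

Call a cost *$L$-regular* if, for each $x$, the function $c(x,\cdot)$ is $L$-Lipschitz and $c(x,z)-L|z|^2/2$ is concave in $z$. The cost $|x-g(z)|^2$ is regular on a bounded Euclidean $\mathcal X$ whenever $g$ has a Lipschitz derivative. Define

$$\tau=(\lambda m)^{-1}+(\lambda m^2)^{-2/(d-1)}.$$

**Theorem 3.6 (Optimal critic-free gap).** *Let $d\ge4$ and let $P_Z$ have a density bounded above and below on $\mathcal Z$.*

*(a) For $\lambda\ge C$, there is a nonnegative $(\lambda,m,0)$-penalty $D$ such that $0\le W_c-V_{LD}\lesssim L\tau$ for all $P_X$ and all $L$-regular costs.*

*(b) Let $\mathcal X=\mathcal Z$ and $c(x,z)=|x-z|^2$. For every $(\lambda,m,0)$-penalty there is $P_X$ with $W_c-V_D\gtrsim\tau$.*

Theorem 3.3 gives only the exponent $2/(d-2)$ here. The larger gap in (b) comes from a convex potential with a kink along a hypersurface. Perturbing the prior in a layer of thickness $r$ around the kink lowers reconstruction by order $r^2$. When the surface is random at several scales, the expected penalty is only $O(\lambda m^2r^{d+1})$. The construction uses the $\sqrt r\times\cdots\times\sqrt r\times r$ scaling familiar from the entropy of convex sets (Bronshtein, 1976).

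**Corollary 3.7 (All bounded kernels).** *In the setting of Theorem 3.6(b), for every measurable positive definite kernel bounded by 1,*

$$\sup_{P_X}\big(W_c-V_{\lambda\mathrm{MMD}^2}\big)\gtrsim\lambda^{-2/(d-1)},\qquad \sup_{P_X}\big(W_c-V_{\lambda\mathrm{MMD}}\big)\gtrsim\lambda^{-4/(d-3)}.$$

Anonymous (2027) prove an $O(1/\lambda)$ bound, uniform over the data, for standard $f$-divergences, and give no counterpart for $\mathrm{MMD}^2$. For $d\ge4$, no bounded kernel admits one. Taking the square root does not make any bounded kernel uniformly exact either.

## 4 LEARNING THE DECODER: STATISTICAL CONSEQUENCES

Since Theorem 3.4 is uniform over decoders and data, the oracle inequality of Anonymous (2027, Proposition 4.3) extends to finite batches and critics.

**Corollary 4.1.** *Assume the setting of Theorem 3.4, with $p=1$ and a class $\mathcal G$ of $\gamma$-Lipschitz decoders. Let $\hat g$ minimize $V_{\gamma D}$ over $\mathcal G$, with $P_X$ replaced by the empirical measure $\hat P_X^N$ of $N$ independent observations. Then*

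$$W_1(P_X,\hat g_\sharp P_Z)\le\inf_{g\in\mathcal G}W_1(P_X,g_\sharp P_Z)+2W_1(P_X,\hat P_X^N)+C_d\gamma\rho_1.$$

If $P_X=g^\star_\sharp P_Z$ for some $g^\star\in\mathcal G$, then $\mathbb E\,W_1(P_X,\hat P_X^N)\lesssim\gamma N^{-1/d}$. This rate is therefore retained with constant $\lambda$, no critic, and batches of size $m\asymp N^{(d-1)/(2d)}=o(\sqrt N)$.

## 5 CONCLUSION

A finite batch and a finite critic rule out exact representation of $W_1$. In the ranges of Table 1 we have determined the remaining bias up to constants, and for $W_1$ marginal penalization is optimal among all objectives of Definition 3.1.

The lower bounds are worst-case statements, and the constants depend on $d$. The optimal penalties are built from cell counts, and we make no claim about optimizing them by gradient methods. Sharp rates remain open in the omitted low dimensions and for critics of sublogarithmic size. For the quadratic cost with smooth decoders, they also remain open for penalties with a critic and for objectives other than marginal penalties.

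## A OMITTED PROOFS

### A.1 Tools for the Lower Bounds

**Reduction to the uniform prior.** Write $P_Z=bU+(1-b)P'$, where $b>0$ bounds the density from below. If $V$ is a $(\lambda,m,k)$-objective, so is $Q\mapsto V(bQ+(1-b)P')$. To see this, replace each batch point by a draw from $P'$ with probability $1-b$, and average over the replacements. This operation sends $U$ to $P_Z$ and multiplies the perturbation $Q-U$ by $b$. Hence it multiplies $W_1(Q,U)$ and all integrals against $Q-U$ by $b$. It therefore suffices to construct our perturbations for $P_Z=U$.

**A second-order bound.** Let $|h|\le1/2$, $\int h\,dU=0$, $mt^2\le1$, and $Q_t=(1+th)U$. With $x=t^2\|h\|_2^2$, the centered function $\prod_i(1+th(z_i))-1-t\sum_ih(z_i)$ has squared $L^2(U^m)$ norm $(1+x)^m-1-mx\le(mx)^2$. Cauchy–Schwarz gives

$$\Big|\mathbb E_{Q_t^m}\ell-\mathbb E_{U^m}\ell-t\int\ell\sum_ih(z_i)\,dU^m\Big|\le\lambda mt^2.\tag{2}$$

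**Rare collisions.** A variance bound at $U$ alone would allow $\ell$ to be very large on rare collisions. The next lemma excludes this by using distributions under which collisions are common.

**Lemma A.1.** *Let $\nu$ be a random probability measure with $\mathbb E\nu=U$. For a partition $\pi$ of $\{1,\dots,m\}$, let $\mu_\pi$ be the law of a batch in which each block is sampled i.i.d. from its own independent copy of $\nu$. If $\ell$ has noise $\lambda$ and $\bar\ell=\mathbb E_{U^m}\ell$, then*

$$\sum_\pi(4m^2)^{|\pi|-m}\int|\ell-\bar\ell|\,d\mu_\pi\le4\lambda.$$

*Proof.* Let $H=4m^2$, and let $Q$ be the equal mixture of $H$ independent copies of $\nu$. Given $Q$, draw two independent batches $\mathbf Z,\mathbf Z'$, recording the component used by each point. The variance bound gives $\mathbb E|\ell(\mathbf Z)-\ell(\mathbf Z')|\le2\lambda$.

Let $E_\pi$ be the event that the component labels of $\mathbf Z$ induce $\pi$, and that those of $\mathbf Z'$ are distinct from each other and from those of $\mathbf Z$. These events are disjoint, and

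$$\mathbb P(E_\pi)\ge H^{|\pi|-m}\Big(1-\frac{(2m)^2}{2H}\Big)=\tfrac12H^{|\pi|-m}.$$

Given $E_\pi$, the two batches are independent with laws $\mu_\pi$ and $U^m$. Apply Jensen's inequality to the second batch and sum over $\pi$. □

**Cellwise perturbations.** Let $1/r$ be an integer, and divide $\mathcal Z$ into $n=r^{-d}$ cubes. Let $w_a$ equal $1/2$ and $-1/2$ on the two halves of cube $a$, and zero elsewhere. For $\xi\in[-1,1]^n$, set $Q_\xi=(1+\sum_a\xi_aw_a)U$. On each half-cube, use the test function $\operatorname{sign}(\xi_aw_a)$ times the distance to the boundary of that half-cube. This function is 1-Lipschitz, so

$$W_1(Q_\xi,U)\gtrsim r\|\xi\|_1/n.\tag{3}$$

### A.2 Proof of Proposition 3.2

Fix $\eta>0$ and choose $\theta$ with $\max_j\mathbb E_{U^m}\ell_{\theta,j}\le V(U)+\eta$. Writing $F_j(\xi)=\mathbb E_{Q_\xi^m}\ell_{\theta,j}$, we have

$$V(Q_\xi)-V(U)\le\eta+\max_j\{F_j(\xi)-F_j(0)\}.\tag{4}$$

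Choose $r\asymp2^{-k/d}$ with $n\ge2^{k+1}$. Let $\xi$ be an extreme point of the section of $[-1,1]^n$ defined by the $2^k$ equations $\nabla F_j(0)\cdot\xi=0$. At least $n/2$ of its coordinates equal $\pm1$. By (2)–(4),

$$\{W_1(Q_{t\xi},U)-V(Q_{t\xi})\}+V(U)\ge tr/C-\lambda mt^2-\eta.$$

The left side is at most twice the worst-case error. Take $t=r/(2C\lambda m)$ and let $\eta\downarrow0$. □

### A.3 Proof of Theorem 3.3

Suppose $n\ge4m^2$, and let $\xi$ be uniform on $[-1,1]^n$. We first show that

$$\mathbb E\,V(Q_\xi)-V(U)\lesssim\lambda\big(m^2r^d+\sqrt{kmr^d}\big).\tag{5}$$

*The mean of one loss.* The measures $\mathbb E\,Q_\xi^m$ and $U^m$ agree on batches whose points lie in distinct cubes. Let $\nu$ be $Q_\xi$ conditioned on a uniformly chosen cube, so that $\mathbb E\nu=U$. The restriction of $\mathbb E\,Q_\xi^m$ to the remaining batches is dominated by

$$\sum_{|\pi|<m}n^{|\pi|-m}\mu_\pi\le\frac{4m^2}{n}\sum_\pi(4m^2)^{|\pi|-m}\mu_\pi.$$

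The same holds for $U^m$, with $\xi=0$ in the definition of $\nu$. Lemma A.1 therefore gives $|\mathbb EF_j(\xi)-F_j(0)|\le32\lambda m^2/n$.

*The maximum over critics.* The derivative $v\cdot\nabla F_j(\xi)$ is the covariance of $\ell_{\theta,j}$ with the score of $Q_\xi^m$ in direction $v$. Since $Q_\xi$ has density at least $1/2$, this score has variance at most $m|v|^2/n$. Thus $F_j$ is $\lambda\sqrt{m/n}$-Lipschitz. The uniform law on $[-1,1]^n$ is a 1-Lipschitz image of the standard Gaussian. Gaussian concentration then gives

$$\mathbb E\max_j(F_j-\mathbb EF_j)\le\lambda\sqrt{2km/n}.$$

Together with (4) and $\eta\downarrow0$, these bounds prove (5).

*Part (a).* By (3) and Jensen's inequality, $\mathbb E\,W_p^p(Q_\xi,U)\ge(\mathbb E\,W_1(Q_\xi,U))^p\gtrsim r^p$. Choose $r\asymp\epsilon\rho_p^{1/p}$ for a small constant $\epsilon$. Then $n\ge4m^2$, and the right side of (5) is at most $C(\epsilon^{d-p}+\epsilon^{d/2-p})r^p$. For $\epsilon$ small enough,

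$$\mathbb E\{W_p^p(Q_\xi,U)-V(Q_\xi)\}+V(U)\gtrsim\rho_p,$$

which proves (a).

*Part (b).* The same choice of $r$ with $p=1$ gives a $Q$ such that $W_1(Q,P_Z)/(2\sqrt d)-D(Q)\gtrsim\rho_1$. Take a 1-Lipschitz $\varphi$ that vanishes at the center of $\mathcal Z$ and satisfies $\int\varphi\,d(P_Z-Q)=W_1(Q,P_Z)$. Set

$$P_X=\delta_0,\qquad g=\big(\tfrac12+\varphi/(2\sqrt d)\big)^{1/p}.$$

The expression in parentheses lies in $[1/4,3/4]$, and $g$ is 1-Lipschitz. The encoder with output law $Q$ has reconstruction cost $W_c-W_1(Q,P_Z)/(2\sqrt d)$, which proves (b). □

### A.4 Proof of Lemma 3.5

Write $\delta=q-u$ and $\eta=\|\delta\|_2^2$.

*Monotonicity.* If $\Psi$ is nondecreasing, then $t\mapsto\mathbb E_{u+t\delta}\Psi(S)$ is nondecreasing on $[0,1]$. This is a case of the Schur-convexity theorem of Rinott (1973), and we include the argument.

Regard $\Psi$ as a function of the number of colliding pairs. Let $N_a$ be the label counts and $N_{\rm col}$ the number of colliding pairs among $m-1$ draws. Then

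$$(\partial_{q_a}-\partial_{q_b})\mathbb E_q\Psi=m\,\mathbb E_q[\Psi(N_{\rm col}+N_a)-\Psi(N_{\rm col}+N_b)].$$

The integrand changes sign when the labels $a$ and $b$ are exchanged, and it is nonnegative when $N_a>N_b$. If $q_a\ge q_b$, such an outcome is at least as likely as its exchanged version. The expectation is then nonnegative. The claim follows from

$$\sum_a\delta_a\partial_{q_a}=\frac1n\sum_{a<b}(\delta_a-\delta_b)(\partial_{q_a}-\partial_{q_b}).$$

By monotonicity, we may shrink $\delta$ and assume $m^2\eta\le\sigma$. The function $x\mapsto\operatorname{clip}_{[-A,A]}(x)-x+x^3/(3A^2)$ is nondecreasing. Since $\mathbb E_qS=\binom m2\eta$, a second application gives

$$\mathbb E_qT-\mathbb E_uT\ge\frac{m^2\eta}{4\sigma}-\frac{\mathbb E_qS^3-\mathbb E_uS^3}{3A^2\sigma^3}.\tag{6}$$

*The third moment.* Put $q_*=\max_aq_a$. Then $|\delta_a|\le q_*$ and $mq_*\le m/n+m\sqrt\eta\le2\sigma$. Expand $S^3$ over multigraphs with three edges. A type with $v$ vertices occurs $O(m^v)$ times. Integrating out a leaf attached to label $a$ gives the factor $\delta_a$. We also use

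$$\sum_aq_a\delta_a=\eta,\qquad \sum_aq_a^2\delta_a=\sum_a(q_a+\tfrac1n)\delta_a^2,\qquad \sum_aq_a^3-n^{-2}=\sum_a(q_a+\tfrac2n)\delta_a^2.$$

| Type | $v$ | Expectation under $q$ | Bound on increase from $u$ |
|---|---|---|---|
| Triple edge | 2 | Affine in $\eta$, slope at most 1 | $\eta$ |
| Double and adjacent edge | 3 | $(1-\frac2n)\sum q_a^2\delta_a+\eta/n^2$ | $3q_*\eta$ |
| Triangle | 3 | $(1-\frac3n)\sum q_a^3+\frac3{n^2}\sum q_a^2-n^{-3}$ | $6q_*\eta$ |
| Double and disjoint edge | 4 | $\eta\{(1-\frac2n)(\frac1n+\eta)+n^{-2}\}$ | $\eta(2/n+\eta)$ |
| Three-edge path | 4 | $\sum q_a^2\delta_a^2-\eta^2/n$ | $q_*^2\eta$ |
| Star | 4 | $\sum q_a\delta_a^3$ | $q_*^2\eta$ |
| Two-edge path and disjoint edge | 5 | $\eta\sum q_a\delta_a^2$ | $q_*\eta^2$ |
| Three disjoint edges | 6 | $\eta^3$ | $\eta^3$ |

Each entry of the last column, multiplied by $m^v$, is $O(\sigma^2m^2\eta)$. For a large universal $A$, the right side of (6) is therefore at least $m^2\eta/(8\sigma)$. □

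### A.5 Proof of Theorem 3.4

**One partition.** Let $\Pi$ have $n\ge2$ cells, with masses $p_a$ under $P_Z$ and $q_a$ under $Q$. Define

$$\chi_\Pi=n\sum_a\frac{(q_a-p_a)^2}{1+np_a},\qquad\kappa(n)=\min\{m/\sqrt n,\ m^2/n\}.$$

Cauchy–Schwarz gives $\|q-p\|_1^2\le2\chi_\Pi$.

Give cell $a$ its own $\lfloor np_a\rfloor+1$ labels, and send each code to a uniformly chosen label of its cell. There are between $n$ and $2n$ labels in total. Let $p'$ and $q'$ be the resulting laws, and let $u$ be uniform on the labels. Then $p'\le2u$.

With probability $1/2$, replace the label by a draw from $2u-p'$. The output law is $u+(q'-p')/2$, and its squared distance to $u$ is at least $\chi_\Pi/(4n)$. By Lemma 3.5, there is a loss with values in $[-1,1]$ whose mean $A_\Pi$ satisfies

$$A_\Pi(P_Z)=0,\qquad A_\Pi(Q)\gtrsim\min\{1,\kappa(n)\chi_\Pi\}.\tag{7}$$

**Combining scales.** Let $r_j=2^{-j}$, and choose $J$ with $r_J\asymp r_*:=(\lambda m^2)^{-1/(d-1)}$. For $j\le J$, let $\Pi_j$ be a possibly random partition with $\asymp r_j^{-d}$ cells. Fix $\alpha\in\{1,3/2\}$ with $d>2\alpha$, and define

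$$s_j=\frac{r_j^\alpha}{\sqrt{\kappa(r_j^{-d})}},\qquad s=\sum_js_j,\qquad \omega_j=C'r_j+\frac{\lambda s_j}{2s},\qquad D=\sum_j\omega_j\,\mathbb EA_{\Pi_j}.$$

For large $\lambda$, the loss defining $D$ is bounded by $\sum_j\omega_j\le\lambda$.

Suppose that $y_j\le\min\{Cr_j,\ b_j\sqrt{\chi_{\Pi_j}}\}$ with $\mathbb Eb_j^2\lesssim r_j^{2\alpha}$. If the minimum in (7) equals 1, then $y_j\le\omega_jA_{\Pi_j}$ for large $C'$. Otherwise, Young's inequality gives $y_j\le\omega_jA_{\Pi_j}+Cb_j^2/(\omega_j\kappa(r_j^{-d}))$. Summing yields

$$\sum_j\mathbb Ey_j\le D(Q)+Cs^2/\lambda.\tag{8}$$

The scales with $r_j<m^{-2/d}$ contribute $O(m^{-1}r_*^{\alpha-d/2})$ to $s$. The other scales contribute $m^{-1/2}\sum r_j^{\alpha-d/4}$. This is $O(m^{-1/2})$ if $d<4\alpha$. Otherwise it is $O(m^{-2\alpha/d}\log m)$, which is $O(m^{-(2\alpha-1)/(d-1)})$ because $d>2\alpha$. Hence

$$s^2/\lambda\lesssim(\lambda m)^{-1}+r_*^{2\alpha-1}.\tag{9}$$

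**The critic-free penalty.** Use the dyadic partitions for $1\le j\le J$, and write $\Delta_j=\|q-p\|_1$ at level $j$. Telescoping the values of a 1-Lipschitz function at cell centers gives the standard bound

$$W_1(Q,P_Z)\le C\sum_{j=1}^Jr_j\Delta_j+Cr_J.\tag{10}$$

Apply (8) and (9) with $\alpha=1$ and $y_j=Cr_j\Delta_j$. Since $(\lambda m)^{-1}\le r_*$ for $d\ge3$, we obtain $D\ge W_1-Cr_*$.

**The penalty with a critic.** For integers $n,k'\ge1$, there is a set $\mathcal S\subset\{\pm1\}^n$ of size at most $nC^{k'}$ such that

$$\max_{v\in\mathcal S}v\cdot\delta\gtrsim\min\{1,\sqrt{k'/n}\}\,\|\delta\|_1\qquad\text{for all }\delta\in\mathbb R^n.\tag{11}$$

To construct it, use the block argument of Montgomery-Smith (1990). Divide the coordinates into $\min\{k',n\}$ nearly equal blocks. For uniform random signs, Paley–Zygmund gives $v\cdot\delta_I\ge\|\delta_I\|_2/2$ with probability at least $3/32$ on each block $I$, independently. So, for each $\delta$, the half-space of vectors $v$ satisfying the inequality in (11) has probability at least $\epsilon=(3/32)^{k'}$. By the $\epsilon$-net theorem (Haussler & Welzl, 1987), some set of $O(n\epsilon^{-2})$ sign vectors meets every half-space of probability at least $\epsilon$. This proves (11).

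The critic selects either the zero loss, or a dyadic level $j\le J$ and a vector $v$ from the set $\mathcal S$ for that level. Each code in cell $a$ generates a $\pm1$ coin of mean $(v_a-v\cdot p)/2$. The loss is $\lambda$ times the majority of the coins, with one coin discarded if $m$ is even. Every such loss has mean zero under $P_Z$.

Under $Q$, each coin has mean $\beta=v\cdot(q-p)/2$. For $\beta\ge0$, the majority has mean $\gtrsim\min\{1,\sqrt m\beta\}$. Indeed, its derivative in $\beta$ is nonnegative, and is of order $\sqrt m$ for $\beta\le1/(2\sqrt m)$. Take $k'=\lfloor k/C''\rfloor$ for a large constant $C''$. Then (11) gives

$$\Delta_j\lesssim\frac{D(Q)}\lambda\Big(1+\frac{r_j^{-d/2}}{\sqrt{km}}\Big),\qquad\text{so}\qquad\sum_{j\le J}r_j\Delta_j\lesssim\frac{D(Q)}\lambda\Big(1+\frac{r_J^{1-d/2}}{\sqrt{km}}\Big).$$

Now choose $r_J$ comparable to a large constant multiple of $(\lambda^2km)^{-1/(d-2)}$; if that quantity exceeds 1, use the zero penalty. For large $\lambda$, (10) gives $D\ge W_1-Cr_J$. The critic has $O(r_J^{-d}C^{k'})$ options, which is at most $2^k$ when $k\ge C_d\log(\lambda m)$.

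Use whichever of the two penalties has the smaller error. The bound on $W_c-V_{LD}$ follows from (R) and $D(P_Z)=0$. □

### A.6 Proof of Theorem 3.6(a)

By scaling, take $L=1$. In the Kantorovich dual of (O), the latent potential may be taken to be $f(z)=\inf_x\{c(x,z)-\psi(x)\}$. Then $\varphi=-f$ is 1-Lipschitz and $\varphi+|z|^2/2$ is convex. Weak duality for the encoder's own marginal gives

$$W_c-\mathbb E\,c(X,Z)\le\sup_\varphi\int\varphi\,d(Q_Z-P_Z),$$

where the supremum is over such functions. It suffices to bound each integral by $D(Q_Z)+C\tau$.

Normalize $\varphi(0)=0$, and extend $\varphi+|z|^2/2$ to a convex Lipschitz function on $\mathbb R^d$. Let $E$ be a symmetric probability measure supported within distance $Cr$ of the origin, where $r\le1$. On a fixed bounded neighborhood $K$ of $\mathcal Z$, the function $\psi=\varphi-\varphi*E$ satisfies

$$|\psi|\lesssim r,\qquad\psi\le Cr^2,\qquad\int_K|\psi|\lesssim r^2,\qquad\int_K\psi^2\lesssim r^3.\tag{12}$$

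The first two bounds follow from Lipschitz continuity and Jensen's inequality. For the third, take a smooth nonnegative cutoff $\zeta$ equal to 1 on $K$. Then $\int\zeta\psi=\int\varphi(\zeta-\zeta*E)=O(r^2)$, and the one-sided bound on $\psi$ gives the claim. The fourth bound follows from the first and third.

Let $B_r$ be uniform on $[-r/2,r/2]^d$, and let $E_r$ be uniform on $\{\pm r/2\}^d$. Since $B_{2r}=B_r*E_r$,

$$\varphi=\sum_{j=0}^JB_{r_j}*\psi_j+(\varphi-\varphi*B_{r_J}),\qquad\psi_0=\varphi,\quad\psi_j=\varphi-\varphi*E_{r_j}\ \ (j\ge1).$$

By (12) and the upper bound on the prior density, the last term has integral at most $Cr_J^2$ against $Q-P_Z$.

Let $\Pi_j$ be the partition of $\mathcal Z$ induced by a uniformly shifted grid of side $r_j$, with cell centers $z_a$. Then

$$\int B_{r_j}*\psi_j\,d(Q-P_Z)=\mathbb Ey_j,\qquad y_j=\sum_a\psi_j(z_a)(q_a-p_a).$$

Since $p_a\lesssim r_j^d$, we have $y_j\le\min\{Cr_j,b_j\sqrt{\chi_{\Pi_j}}\}$ with $b_j^2=Cr_j^d\sum_a\psi_j(z_a)^2$. By (12), $\mathbb Eb_j^2\lesssim r_j^3$. Now apply (8) and (9) with $\alpha=3/2$. □

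### A.7 Proof of Theorem 3.6(b)

By Appendix A.1, take $P_Z=U$. As in (4), it suffices to bound the increase in the mean of a single loss $\ell$.

**The term $(\lambda m)^{-1}$.** Let $h=\frac12\operatorname{sign}(z_1-\frac12)$ and $Q_\pm=(1\pm th)U$. By (2), one of the two signs satisfies $D(Q_\pm)\le\lambda mt^2$. Take $P_X=\delta_x$, with $x_1=1$ for the plus sign and $x_1=0$ for the minus sign. Using $Q_\pm$ lowers reconstruction by $t/8$. Choosing $t$ to be a small multiple of $(\lambda m)^{-1}$ gives this term.

The other term takes five steps.

**Step 1: A random hypersurface.** Write $z=(y,t)$ with $y\in[0,1]^{d-1}$. Let $B$ be a large integer, and set

$$s_i=B^{-i},\qquad r=s_{2d}^2=B^{-4d},\qquad M=d(d+1).$$

Fix a smooth $\zeta$ supported in $(-1,2)^{d-1}$ and equal to 1 on $[0,1]^{d-1}$. Let $A_{i,v}$ be independent affine functions on $\mathbb R^{d-1}$ whose coefficient vectors have a fixed smooth, compactly supported density. Define

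$$F(y)=\frac12+a_0\sum_{i=0}^{2d-1}s_i^2\sum_{v\in\mathbb Z^{d-1}}(\zeta A_{i,v})(y/s_i-v),$$

where the constant $a_0>0$ is small enough that $|F-1/2|\le1/4$. The derivatives of order $q$ of the level-$i$ term are $O(s_i^{2-q})$. In particular, $F$ is bounded in $C^2$ uniformly in $B$.

Divide $[0,1]^{d-1}$ into cubes of side $\sqrt r$, indexed by $a$. Let $\beta_a$ be rescaled copies of a fixed nonzero smooth bump, with $0\le\beta_a\le1$ and support in cube $a$. Choose $\vartheta\in C_c^\infty(-1,1)$ equal to a positive multiple of $u^{M+1}$ for $|u|\le1/2$. Scale it so that $\omega=\vartheta^{(M+2)}$ satisfies $|\omega|\le1/2$. With independent uniform signs $\xi_a$, put

$$h(y,t)=\sum_a\xi_a\beta_a(y)\,\omega\Big(\frac{t-F(y)}r\Big),\qquad Q=(1+h)U.$$

For each $y$, the function $h(y,\cdot)$ annihilates quadratic polynomials. Thus $Q$ is a probability measure with the same first and second moments as $U$.

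**Step 2: Reconstruction decreases by order $r^2$.** The function $G=F+\frac r2\sum_a\xi_a\beta_a$ is bounded in $C^2$. Hence

$$\Phi_0(y,t)=\max\{t,G(y)\}+C|y|^2$$

is convex and has bounded Lipschitz constant on $\mathcal Z$. Moreover, $\int(u-v)_+\omega(u)\,du=\vartheta^{(M)}(v)$, which is a positive multiple of $v$ for $|v|\le1/2$. Therefore

$$\int\Phi_0h\,dU=r^2\sum_a\int\xi_a\beta_a\,\vartheta^{(M)}(\xi_a\beta_a/2)\,dy\asymp r^2.$$

Let $\Phi=a_1\Phi_0+\frac12\sum_iz_i$, with $a_1>0$ small enough that $\nabla\Phi$ takes values in $\mathcal Z$. Draw $Z\sim Q$, set $X=\nabla\Phi(Z)$, and let $P_X$ be the law of $X$. For any $Z'\sim U$ coupled with $(X,Z)$, convexity gives $X\cdot(Z'-Z)\le\Phi(Z')-\Phi(Z)$. Since the second moments agree,

$$W_c-\mathbb E|X-Z|^2\ge2\int\Phi\,d(Q-U)\gtrsim r^2.\tag{13}$$

The conditional law of $Z$ given $X$ is an encoder with marginal $Q$. It remains to prove that

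$$\mathbb E\,D(Q)\lesssim\lambda m^2r^{d+1}\qquad\text{whenever }m^2r^{d+1}\le\sqrt r.\tag{14}$$

Because $h$ and $-h$ have the same law,

$$\mathbb E\prod_{i=1}^m(1+h(z_i))=1+\sum_{i<j}K(z_i,z_j)+R,\qquad K(z,z')=\mathbb E\,h(z)h(z'),$$

where $R$ collects the products of even order at least four.

**Step 3: The pair terms.** Let $\delta=|y-y'|>0$, and condition on every affine function except $A_{0,0}$. The pair $(F(y),(F(y')-F(y))/\delta)$ then has a smooth density $f$, with uniformly bounded derivatives and support of bounded diameter. The conditional expectation of the product of the two profiles is

$$\int\omega\Big(\frac{t-u}r\Big)\int\omega\Big(\frac{t'-u-\delta v}r\Big)f(u,v)\,dv\,du.$$

The inner integral is $O(1)$. After $M$ integrations by parts, it is also $O((r/\delta)^M)$. Since $F$ is Lipschitz, $K$ vanishes unless $|t-t'|\lesssim\delta+r$. It follows that

$$|K(z,z')|\lesssim r\,(1+|z-z'|/r)^{-M}.$$

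For dyadic $s\in[r,1]$, let $\nu_s$ be uniform on a cube of side $s$ with uniformly random center, taken modulo 1. Let $f_s$ be the joint density of two points drawn from the same $\nu_s$. Then $f_1=1$, and $f_s\ge(2s)^{-d}$ when $|z-z'|_\infty\le s/2$. Hence $|K|\lesssim r\sum_s(r/s)^Ms^df_s$.

Apply Lemma A.1 to each $\nu_s$, keeping the partitions whose only nontrivial block is a pair. Since $M>d$,

$$\sum_{i<j}\int|\ell-\bar\ell|\,|K(z_i,z_j)|\,dU^m\lesssim\lambda m^2r\sum_s(r/s)^Ms^d\lesssim\lambda m^2r^{d+1}.\tag{15}$$

**Step 4: Independent surfaces are rarely tangent.** Let $(F',\xi',h')$ be an independent copy of $(F,\xi,h)$, and put $\Delta=F-F'$. Then

$$\int hh'\,dU=\sum_a\xi_a\xi_a'I_a,\qquad I_a=r\int\beta_a^2\,\Gamma(\Delta/r)\,dy,$$

where $\Gamma(v)=\int\omega(u)\omega(u+v)\,du$. Always $|I_a|\lesssim r^{(d+1)/2}$. Set $T=r^{-(d+1)}\sum_aI_a^2$. We claim that

$$\mathbb E\,e^{\sqrt r\,T}-1\lesssim r.\tag{16}$$

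Let $\Delta_{<i}$ be the sum of the levels of $\Delta$ below $i$. Declare the unit cube *alive*. A grid cube of side $s_i$ is alive if its parent is alive and, at its center,

$$|\Delta_{<i}|\le C_1s_i^2,\qquad|\nabla\Delta_{<i}|\le C_1s_i.$$

Here $C_1$ is a large constant. Let $N_i$ count the alive cubes of side $s_i$.

Suppose $I_a\ne0$. Then $|\Delta(y_0)|\le2r$ at some point $y_0$ of cube $a$. There are two cases.

- If $|\nabla\Delta(y_0)|\le s_{2d-1}$, then every ancestor of cube $a$ is alive. This follows from Taylor's formula, the $C^2$ bound on $\Delta$, and the bounds on the levels omitted from $\Delta_{<i}$.
- Otherwise, rescale cube $a$ to unit size. The function $\Delta/r$ then has a directional derivative at least $B/2$ throughout the cube, and its derivatives of order two and higher are bounded. Since $\Gamma$ is the $M$-th derivative of a bounded function, $M$ integrations by parts give $|I_a|\lesssim r^{(d+1)/2}B^{-M}$.

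There are $B^{2d(d-1)}$ cubes $a$, and $B^{2d(d-1)-2M}=r$. Consequently,

$$T\le CB^{d-1}N_{2d-1}+Cr.\tag{17}$$

Now condition on the levels below $i$. At the center of a child of a level-$i$ cube, the value and gradient of the level-$i$ term, divided by $s_i^2$ and $s_i$, have a bounded joint density. The affine function attached to the parent ensures this. Each of the $B^{d-1}$ children is thus alive with probability $O(B^{-2}B^{-(d-1)})$. The number of alive children of a given parent has mean $O(B^{-2})$.

Parents whose grid indices are congruent modulo 3 have independent numbers of alive children. Apply Hölder's inequality over these $3^{d-1}$ classes, together with $e^x\le1+2x$ on $[0,1]$. For $0\le\theta\le(3B)^{-(d-1)}$, this gives

$$\mathbb E\big[e^{\theta N_{i+1}}\mid\text{levels below }i\big]\le\exp(C\theta B^{-2}N_i).$$

Iterate from $\theta=C\sqrt rB^{d-1}$, which is admissible for large $B$. With (17) and $N_0=1$, we obtain

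$$\mathbb E\,e^{\sqrt rT}\le\exp\big(Cr^{3/2}+C\sqrt r\,B^{1-3d}\big)\le e^{Cr}.$$

This proves (16).

**Step 5: The remainder.** Terms of $R$ indexed by distinct subsets of the batch are orthogonal, because $\int h\,dU=0$. Use the Rademacher moment bound $\mathbb E(\sum_a\xi_aI_a)^{2q}\le(2q-1)!!\,(\sum_aI_a^2)^q$, conditionally on $F$ and $F'$. With $\epsilon=m^2r^{d+1}\le\sqrt r$, (16) gives

$$\|R\|_2^2=\sum_{q\ge2}\binom m{2q}\mathbb E\Big(\int hh'\,dU\Big)^{2q}\le\mathbb E\sum_{q\ge2}\frac{(\epsilon T)^q}{q!}\le\frac{\epsilon^2}r\big(\mathbb E\,e^{\sqrt rT}-1\big)\lesssim\epsilon^2.$$

Since $R$ is centered, $|\int\ell R\,dU^m|\le\lambda\|R\|_2\lesssim\lambda m^2r^{d+1}$. Together with (15), this proves (14).

Finally, choose the smallest $B$ with $r\le a_2(\lambda m^2)^{-1/(d-1)}$, for a small constant $a_2>0$. Then $B$ is large, $m^2r^{d+1}\le r^2$, and (14) gives $\mathbb ED(Q)\le Ca_2^{d-1}r^2$. By (13), some realization satisfies

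$$W_c-V_D\gtrsim r^2\asymp(\lambda m^2)^{-2/(d-1)}.\qquad\square$$

### A.8 Proofs of Corollaries 3.7 and 4.1

The first bound of Corollary 3.7 is Theorem 3.6(b) with $m=2$. For the second, note that $\lambda\,\mathrm{MMD}\le\Lambda\,\mathrm{MMD}^2+\lambda^2/(4\Lambda)$. The worst-case gap is therefore at least $\Lambda^{-2/(d-1)}/C-\lambda^2/(4\Lambda)$. Take $\Lambda$ to be a large multiple of $\lambda^{2(d-1)/(d-3)}$.

For Corollary 4.1, Theorem 3.4 and the optimality of $\hat g$ give

$$W_1(\hat P_X^N,\hat g_\sharp P_Z)\le W_1(\hat P_X^N,g_\sharp P_Z)+C_d\gamma\rho_1\qquad\text{for all }g\in\mathcal G.$$

Two applications of the triangle inequality complete the proof. The empirical rate quoted in Section 4 follows from (10), applied to the latent sample with $\mathbb E\Delta_j\le(r_j^{-d}/N)^{1/2}$ and $r_J\asymp N^{-1/d}$. □
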